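\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\newcommand{\nrm}[1]{\|#1\|_2}
\newcommand{\nuc}[1]{\|#1\|_{\alpha,*}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dt}{\Delta t}
\newcommand{\Hr}{\overline{\mathcal H}_r}

\title{Deterministic step-truncation methods on tensor manifolds\\ with sublinear rank overhead}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We construct deterministic step-truncation methods for nonlinear evolution equations in the hierarchical Tucker format, and compare them with best low-rank approximations of the exact solution. The underlying explicit scheme is assumed to have order $p$, to be Lipschitz stable, and to map tensors of rank $r$ to increments of rank at most $R(r)$. Let $r$ be the best approximation rank at the accuracy of the global error. For $N$ time steps, the best previous bound on the ranks of such a method is $O(NR(r))$, and it concerns matrices. If a tolerance is prescribed and the solution has $p+1$ bounded time derivatives, we obtain order $p$ with ranks $O(N^{2p/(2p+1)}R(r))$. If instead the rank $r$ is prescribed, we bound the error by a multiple of $\dt^p$ plus the best rank-$r$ approximation error. This takes ranks $O(N^{2/3}R(r))$ in general, and $O(N^{2p/(3p+2)}R(r))$ under the same regularity. The final time, the tensor order and the Lipschitz constant are fixed in these bounds. For matrices, all three exponents are optimal among deterministic one-pass schemes built from linear combinations and modifications of singular values.

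\medskip\noindent
\textbf{Keywords:} step-truncation methods $\cdot$ hierarchical Tucker format $\cdot$ rank bounds $\cdot$ soft thresholding.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Discretizing an evolution equation in $d\ge2$ space variables on a product grid leads to a system
\begin{equation}
\label{ode}
\frac{d\bm f(t)}{dt}=\bm N(t,\bm f(t)),\qquad
\bm f:[0,T]\to\mathbb R^{n_1\times\cdots\times n_d},
\end{equation}
with $\bm f(0)$ given. Its $n_1\cdots n_d$ unknowns are usually too many to store, so one looks for an approximation in a low-rank tensor format.

Dynamical low-rank approximation \cite{KL,LRSV} projects \eqref{ode} onto the tangent spaces of a manifold of fixed rank. Its error bounds, like those for the fixed-rank schemes of \cite{KV}, require the normal component of $\bm N$ to be small. Rodgers, Dektor and Venturi \cite{RDV} removed this requirement by adapting the rank. With $\dt=T/N$ and $t_k=k\dt$, their step-truncation method is
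\begin{equation}
\label{classical}
\bm f_{k+1}=\mathfrak T_{\bm r_k}\big(\bm f_k+\dt\,\bm\Phi(\bm N,\bm f_k,\dt)\big),
\end{equation}
where $\bm\Phi$ is an increment function and $\mathfrak T_{\bm r_k}$ is a truncation to rank $\bm r_k$. Their main theorem \cite[Theorem 1]{RDV} gives a global error $O(\dt^p)$ for a stable increment function of order $p$, provided that each truncation error is $O(\dt^{p+1})$. It gives no bound on the ranks that this tolerance produces.

The natural benchmark is the smallest rank $r$ at which every $\bm f(t_k)$ can be approximated to the accuracy $O(\dt^p)$ of the final result. Comparisons with best approximation ranks are known for a space-time method for parabolic equations \cite{BF}, and for iterative collocation methods for linear Schr\"odinger-type equations \cite{BDS,BJSV}. For step-truncation methods, the first such result is due to Dolbeault, Sachsenmaier and Zoccolan \cite{DSZ}, and it is the closest to ours. Suppose that arguments of rank $r$ give increments of rank at most $R(r)$. For matrices, their method has order $p$ and ranks $O(R(r)/\dt)$. Their analysis covers all Schatten norms, and they show by counterexamples that the factor $1/\dt$ is necessary for their scheme. On a fixed time interval, this is the order of the rank obtained by adding up all increments without compression.

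In this paper we reduce the overhead to a power of $N$ with exponent below one, for tensors of any order and in the Euclidean norm. We give one method that takes a tolerance as input (Theorem \ref{thm:tol}) and one that takes a rank (Theorem \ref{thm:rank}). In both, the computed solution has rank at most $r$, and all auxiliary tensors have rank $O(N^\gamma R(r))$, with $\gamma$ as in Table \ref{tab}. The constant in the rank bound is polynomial in $d$. We assume nothing about normal components, the decay of singular values, or the time dependence of the best approximations. We also prove that, against this benchmark, the exponents are optimal in a class of deterministic schemes that contains our methods, the method of \cite{DSZ}, and \eqref{classical} (Theorem \ref{thm:lower}).

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|}
\hline
 & No bound on $\bm f^{(p+1)}$ & $\bm f^{(p+1)}$ bounded\\
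\hline
Tolerance prescribed & $1$ \ (matrices, \cite{DSZ}) & $2p/(2p+1)$ \ (Theorem \ref{thm:tol})\\
\hline
Rank prescribed & $2/3$ \ (Theorem \ref{thm:rank}) & $2p/(3p+2)$ \ (Theorem \ref{thm:rank})\\
\hline
\end{tabular}
\caption{The exponent $\gamma$ of the rank overhead, for fixed $T$, $d$ and Lipschitz constant.}
\label{tab}
\end{table}

Several ingredients are borrowed. From \cite{DSZ} we take the idea of summing the increments in one tensor and evaluating $\bm\Phi$ on a more strongly truncated copy, with a tolerance that grows exponentially in time. We compress the sum by periodically shrinking its singular values, as in Frequent Directions and related streaming algorithms \cite{MG,GLPW,MMG}. Soft thresholding of hierarchical tensors comes from \cite{BS}, and soft thresholding was tested in time stepping in \cite{LJC}. The filter of section \ref{sec:RST} is modelled on denoising with a sum of nuclear norms \cite{TSHK}. The main new step is Proposition \ref{prop:weak}, which bounds the sum of all thresholds using only the distance of the trajectory from rank $r$. It implies that the accumulated truncation error, which need not be small, has a small inner product with every unit tensor of rank $r$.

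Section \ref{sec:methods} states the assumptions and defines the two methods. Section \ref{sec:consistency} estimates the effect of the compressions. Section \ref{sec:convergence} proves the error and rank bounds and applies them to standard schemes. Section \ref{sec:lower} contains the lower bounds. The paper is theoretical, and exact arithmetic is assumed.

\section{Low-rank integration with an accumulator}
\label{sec:methods}

Fix a binary dimension tree. Let $\mathcal T$ be the set of its nodes without the root and without one child of the root. It has $m=2d-3$ elements, one for each distinct matricization. For $\alpha\in\mathcal T$, we write $\bm x^{(\alpha)}$ for the matricization of a tensor $\bm x$, $\sigma_{\alpha,1}(\bm x)\ge\sigma_{\alpha,2}(\bm x)\ge\cdots$ for its singular values (extended by zeros), and $\nuc{\bm x}$ for their sum. We set
\[
\rank\bm x=\max_{\alpha\in\mathcal T}\rank\bm x^{(\alpha)},\qquad
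\Hr=\{\bm x:\rank\bm x\le r\}.
\]
The rank is subadditive, and $\nuc{\bm x}\le\sqrt{\rank\bm x}\,\nrm{\bm x}$, where $\nrm{\cdot}$ is the Euclidean norm. By Mirsky's theorem \cite{Mir}, the tail
\[
\Theta_{\alpha,s}(\bm x)=\sum_{i>s}\sigma_{\alpha,i}(\bm x)
\]
is the nuclear-norm distance from $\bm x^{(\alpha)}$ to the matrices of rank at most $s$. Hence
\begin{equation}
\label{tail-add}
\Theta_{\alpha,s+\rho}(\bm x+\bm x'+\bm x'')\le\Theta_{\alpha,s}(\bm x)+\nuc{\bm x''}
\qquad\text{if }\rank\bm x'\le\rho .
\end{equation}

Given numbers $r_\alpha$, hierarchical SVD truncation \cite{Gra} returns a tensor whose matricizations have ranks at most $r_\alpha$, with squared error at most $\sum_{\alpha\in\mathcal T}\sum_{i>r_\alpha}\sigma_{\alpha,i}(\bm x)^2$. We denote it by $\mathfrak T_r$ when all $r_\alpha$ equal $r$. We denote it by $\mathfrak R_\tau$ when each $r_\alpha$ is the smallest number with $\sum_{i>r_\alpha}\sigma_{\alpha,i}(\bm x)^2\le\tau^2$. Together with the Eckart--Young theorem, the error bound gives
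\begin{gather}
\nrm{\bm x-\mathfrak T_r(\bm x)}\le\sqrt m\,\dist(\bm x,\Hr),\label{hsvd-rank}\\
\nrm{\bm x-\mathfrak R_\tau(\bm x)}\le\sqrt m\,\tau,\qquad
\rank\mathfrak R_\tau(\bm x)\le\rank\bm h\quad\text{whenever }\nrm{\bm x-\bm h}\le\tau.\label{hsvd-tol}
\end{gather}

Soft thresholding $S_{\alpha,\lambda}$ replaces each singular value $\sigma$ of the $\alpha$-matricization by $\max(\sigma-\lambda,0)$. It can be carried out within the hierarchical format, and it does not increase the singular values at other nodes; see \cite{BS}. We include the short argument for the latter fact because we need it once more.

\begin{lemma}[Effect of one node on the others]
\label{lem:nodes}
Suppose $\bm x^{(\alpha)}=\bm M\bm a^{(\alpha)}=\bm a^{(\alpha)}\bm M'$ for square matrices $\bm M,\bm M'$. Then $\rank\bm x\le\rank\bm a$. If $\bm M$ and $\bm M'$ are contractions, then $\sigma_{\beta,i}(\bm x)\le\sigma_{\beta,i}(\bm a)$ for all $\beta\in\mathcal T$ and all $i$. The latter holds for $\bm x=S_{\alpha,\lambda}(\bm a)$.
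\end{lemma}
\begin{proof}
Two nodes are nested or disjoint, so one of $\alpha,\alpha^c$ is contained in one of $\beta,\beta^c$. Use the representation of $\bm x$ that acts on this set of modes. Up to ordering of indices and transposition, $\bm x^{(\beta)}$ is then $\bm a^{(\beta)}$ multiplied on one side by $\bm M\otimes\bm I$ or $\bm M'\otimes\bm I$. This proves the first two claims. Soft thresholding multiplies each singular value by a number in $[0,1]$, which can be done by a contraction on either side.
\end{proof}

If $\bm x=S_{\alpha,\lambda}(\bm a)$, the discarded part $\bm\xi=\bm a-\bm x$ has the singular values $\min(\sigma_{\alpha,i}(\bm a),\lambda)$ at $\alpha$, with the same singular vectors as $\bm a$. Therefore
\begin{equation}
\label{soft}
\ip{\bm\xi}{\bm x}=\lambda\nuc{\bm x},\qquad
|\ip{\bm\xi}{\bm v}|\le\lambda\nuc{\bm v}\quad\text{for all }\bm v .
\end{equation}
The \emph{sweep} $\mathfrak S_K$ visits the nodes of $\mathcal T$ in a fixed order. At $\alpha$ it applies $S_{\alpha,\lambda}$ to the current tensor $\bm a$, with $\lambda=\sigma_{\alpha,K+1}(\bm a)$. By Lemma \ref{lem:nodes}, the result of the sweep has rank at most $K$. For this choice of $\lambda$, and $\rank\bm a\le2K$, we have
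\begin{equation}
\label{shrink}
\sqrt K\lambda\le\nrm{\bm\xi}\le\sqrt{2K}\lambda,\qquad
\Theta_{\alpha,s}(\bm x)+\tfrac K2\lambda\le\Theta_{\alpha,s}(\bm a)\quad\text{for }s\le K/2 .
\end{equation}
The second inequality holds because the singular values with indices $s+1,\dots,K$ each decrease by $\lambda$.

To treat one-step and multistep schemes together, we let the increment $\bm\Phi_k(\bm x_0,\dots,\bm x_k)$ at step $k$ depend on all previous iterates. Let $p\ge1$ be an integer. We always assume the following.
\begin{enumerate}
\item[(H1)] There are $\Lambda,C\ge0$ such that, for all $k<N$ and all arguments,
\[
\Big\|\bm\Phi_k(\bm x_0,\dots,\bm x_k)-\frac{\bm f(t_{k+1})-\bm f(t_k)}{\dt}\Big\|_2
\le\Lambda\max_{j\le k}\nrm{\bm x_j-\bm f(t_j)}+C\dt^p .
\]
\item[(H2)] For each $r\ge1$, the integer $R(r)\ge r$ bounds the rank of $\bm\Phi_k$ on arguments in $\Hr$.
\end{enumerate}
The order and stability hypotheses of \cite[Theorem 1]{RDV} imply (H1), with $p$ equal to the convergence order obtained there. In particular, $\bm\Phi_k$ may contain inner truncations. Condition (H2) only names the rank of the increments. Where stated, we also assume the usual regularity for a method of order $p$:
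\begin{enumerate}
\item[(H3)] $\bm f\in C^{p+1}([0,T])$ and $\nrm{\bm f^{(p+1)}(t)}\le B$ on $[0,T]$.
\end{enumerate}

Both methods compute approximations $\bm f_k$ and increments $\bm\phi_k=\bm\Phi_k(\bm f_0,\dots,\bm f_k)$. The increments are collected in an \emph{accumulator}, which is compressed once every $q$ steps:
\begin{equation}
\label{acc}
\bm z_{k+1}=
\begin{cases}
\mathfrak S_{K_j}(\bm z_k+\dt\,\bm\phi_k)&\text{if }k+1=jq\text{ for an integer }j,\\
\bm z_k+\dt\,\bm\phi_k&\text{otherwise.}
\end{cases}
\end{equation}
We write $\lambda_{j,\alpha}$ for the threshold used at node $\alpha$ in the $j$-th sweep.

\subsection{Step truncation with prescribed tolerance (T-ST)}

Given $\varepsilon>0$, put $\varepsilon_k=\varepsilon e^{8\sqrt m\Lambda t_k}$. The T-ST method is \eqref{acc} with
\begin{gather*}
\bm z_0=\mathfrak R_\varepsilon(\bm f(0)),\qquad
\bm f_k=\mathfrak R_{8\sqrt m\,\varepsilon_k}(\bm z_k),\\
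K_j=q\max\{1,\rank\bm z_0,\rank\bm\phi_0,\dots,\rank\bm\phi_{jq-1}\}.
\end{gather*}
It needs no advance knowledge of ranks.

\subsection{Step truncation with prescribed rank (R-ST)}
\label{sec:RST}

Given $r\ge1$ and $q\ge2m$, put $K_j=K=qR(r)$. This method keeps a second, filtered copy $\bm y_k$ of the accumulator. It consists of \eqref{acc} with
\[
\bm z_0=\bm y_0=\mathfrak T_r(\bm f(0)),\qquad
\bm f_k=\mathfrak T_r(\bm y_k),\qquad
\bm y_{k+1}=
\begin{cases}
\mathfrak D(\bm z_{k+1})&\text{if }q\text{ divides }k+1,\\
\bm y_k+\dt\,\bm\phi_k&\text{otherwise.}
\end{cases}
\]
The filter $\mathfrak D$ is defined as follows. Let $\mu_\alpha$ be the sum of the thresholds $\lambda_{j,\alpha}$ used so far in \eqref{acc}, and let $J=\lfloor K/(2mr)\rfloor$. Start from $\bm X_0=0$. For $i=1,\dots,J$, obtain $\bm X_i$ from $\bm X_{i-1}+\bm z$ by a sweep whose threshold at $\alpha$ is $\max(\mu_\alpha,\sigma_{\alpha,K+1}(\bm a))$, where $\bm a$ is the current tensor. Then $\mathfrak D(\bm z)=\bm X_J/J$.

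\begin{remark}
\label{rem:ranks}
In both methods the sequence $K_j$ is nondecreasing, and the increments of the $j$-th block of $q$ steps have rank at most $K_j/q$. Every tensor that enters the $j$-th sweep or the subsequent filter therefore has rank at most $2K_j$. Each time step takes one evaluation of $\bm\Phi_k$ and one hierarchical SVD. The filter adds at most $R(r)/(2mr)$ sweeps per step on average.
\end{remark}

\section{Consistency of the accumulator}
\label{sec:consistency}

We compare the accumulator with the uncompressed sum of the same increments, which is never computed. Set
\[
\bm u_k=\bm z_0+\dt\sum_{j<k}\bm\phi_j,\qquad
V_k=\max_{j\le k}\nrm{\bm f_j-\bm f(t_j)},\qquad V_{-1}=0 .
\]
Then $\bm u_k-\bm z_k$ is the sum of all parts discarded in \eqref{acc} up to step $k$. Summing (H1) gives
\begin{equation}
\label{sum-error}
\nrm{\bm u_k-\bm f(t_k)}\le\nrm{\bm z_0-\bm f(0)}+TC\dt^p+\Lambda\dt\sum_{j<k}V_j .
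\end{equation}
In this section and the next, $c$ denotes a constant that depends only on $p$ and may change from line to line.

Our first lemma turns regularity in time into a decomposition of each block of increments.

\begin{lemma}[Decomposition of a block]
\label{lem:block}
Assume (H3), and consider either method. Let $W$ be an integer with $1\le W\le q/(4p)$, and let $1\le j\le k/q$. Then $\bm u_{jq}-\bm u_{(j-1)q}=\bm b'+\bm b''$, where $\rank\bm b'\le K_j/(4W)$ and, for all $\alpha\in\mathcal T$,
\[
\nuc{\bm b''}\le\nu_j:=c\sqrt{qK_j}\,\dt\,\big(B(W\dt)^p+C\dt^p+\Lambda V_{k-1}\big).
\]
\end{lemma}
\begin{proof}
Let $\bm g(t)=(\bm f(t+\dt)-\bm f(t))/\dt$, so that $\nrm{\bm g^{(p)}}\le B$. The increments of the block have rank at most $K_j/q$. By (H1) they satisfy
\[
\nrm{\bm\phi_i-\bm g(t_i)}\le\theta:=C\dt^p+\Lambda V_{k-1}.
\]
Put $s=\lfloor q/(4pW)\rfloor\ge q/(8pW)$, and divide the block into $s$ pieces, each with at most $8pW$ consecutive indices.

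Consider a piece of length $\ell$. If $\ell\le p$, assign its whole contribution to $\bm b'$. Otherwise choose indices $i_1,\dots,i_p$ in it with spacing $\lfloor\ell/p\rfloor\ge\ell/(2p)$. The associated Lagrange polynomials $P_1,\dots,P_p$ are bounded by $(2p)^{p-1}$ on the piece. Write
\[
\bm\phi_i=\sum_{l=1}^pP_l(i)\bm\phi_{i_l}+\bm\psi_i .
\]
The remainder $\bm\psi_i$ has rank at most $(p+1)K_j/q$. The interpolation error formula, applied to $\ip{\bm g}{\bm v}$ for unit tensors $\bm v$, gives
\[
\nrm{\bm\psi_i}\le B(\ell\dt)^p+(2p)^p\theta .
\]
Assign the terms $\dt\,\bm\psi_i$ to $\bm b''$ and the interpolants, multiplied by $\dt$, to $\bm b'$.

Now $\bm b'$ is a linear combination of at most $sp\le q/(4W)$ increments, which gives its rank bound. The tensor $\bm b''$ has at most $q$ terms, each of nuclear norm at most $\dt\sqrt{(p+1)K_j/q}\,\nrm{\bm\psi_i}$.
\end{proof}

For T-ST, the period will be long enough that the discarded parts are small in the Euclidean norm.

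\begin{proposition}[Consistency in the Euclidean norm]
\label{prop:strong}
Assume (H3), $q\ge4$ and $q^2\ge4pN$. Then T-ST satisfies
\[
\nrm{\bm z_k-\bm u_k}\le\frac{c\,mT}{\sqrt q}\Big(B(N/q)^p\dt^p+C\dt^p+\Lambda V_{k-1}\Big).
\]
\end{proposition}
\begin{proof}
If $k<q$, the left side is zero. Otherwise apply Lemma \ref{lem:block} with $W=\lfloor N/q\rfloor$. For $j\le k/q$ put
\[
s_j=\rank\bm z_0+\sum_{i=1}^j\lfloor K_i/(4W)\rfloor .
\]
Since $j\le W$, we have $s_j\le K_j/q+K_j/4\le K_j/2$ for $j\ge1$. Fix $\alpha$ and let $\theta_j=\Theta_{\alpha,s_j}(\bm z_{jq})$, so that $\theta_0=0$. Use \eqref{tail-add} for the addition of the $j$-th block, \eqref{shrink} for the thresholding at $\alpha$, and Lemma \ref{lem:nodes} for the other nodes. This gives
\[
\theta_j+\tfrac12K_j\lambda_{j,\alpha}\le\theta_{j-1}+\nu_j .
\]
Divide by $\sqrt{K_j}$ and sum over $j$. Because $K_j$ is nondecreasing and $\theta_j\ge0$, we obtain $\sum_j\sqrt{K_j}\lambda_{j,\alpha}\le2\sum_j\nu_j/\sqrt{K_j}$. By \eqref{shrink},
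\[
\nrm{\bm z_k-\bm u_k}\le\sum_{\alpha}\sum_j\sqrt{2K_j}\,\lambda_{j,\alpha}
\le2\sqrt2\,m\sum_j\frac{\nu_j}{\sqrt{K_j}} .
\]
The last sum has at most $N/q$ terms, and the claim follows.
\end{proof}

For R-ST the period is shorter, and adding up the norms of the discarded parts loses too much. We bound the thresholds instead.

\begin{proposition}[Sum of the thresholds]
\label{prop:weak}
Consider the first $n\ge1$ sweeps of \eqref{acc} in R-ST, and let $\mu=\sum_{j\le n}\sum_\alpha\lambda_{j,\alpha}$. Suppose that $\dist(\bm u_{jq},\Hr)\le\eta$ for $1\le j\le n$. Let $W\ge1$ be an integer, put $G=m\lceil n/W\rceil$, and assume $K\ge8Gr$. If $W\ge2$, assume also that each of the first $n$ block sums $\bm u_{jq}-\bm u_{(j-1)q}$ has the form $\bm b'+\bm b''$, with $\rank\bm b'\le K/(4W)$ and $\nuc{\bm b''}\le\nu$ for all $\alpha$. Then
\[
\mu\le\frac{8G}{K}\Big(2\sqrt K\,\eta+(W-1)\nu\Big),
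\]
where the last term is absent for $W=1$.
\end{proposition}
\begin{proof}
Let $\bm x_{j,\alpha}$ be the tensor immediately after the thresholding at $\alpha$ in sweep $j$, and let $\bm\xi_{j,\alpha}$ be the part discarded there.

\emph{Step 1: one thresholding.} Drop the indices $j,\alpha$, and write $\bm u=\bm u_{jq}$. Choose $\bm h\in\Hr$ with $\nrm{\bm u-\bm h}\le\eta$. Let $\bm h^{(\alpha)}=\bm U\bm\Sigma\bm V^{\rm T}$ be a compact SVD, and define $\bm w$ by $\bm w^{(\alpha)}=\bm U\bm V^{\rm T}$ (with $\bm w=0$ if $\bm h=0$). Since
\[
\bm w^{(\alpha)}=(\bm U\bm\Sigma^{-1}\bm U^{\rm T})\bm h^{(\alpha)}=\bm h^{(\alpha)}(\bm V\bm\Sigma^{-1}\bm V^{\rm T}),
\]
Lemma \ref{lem:nodes} gives $\bm w\in\Hr$. Also $\nrm{\bm w}\le\sqrt r$, so $\|\bm w\|_{\beta,*}\le r$ at every node $\beta$. The difference $\bm u-\bm x$ is the sum of the parts discarded so far, so \eqref{soft} yields $\ip{\bm w}{\bm u-\bm x}\le r\mu$. Using von Neumann's trace inequality for $\ip{\bm w}{\bm x}$, we get
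\[
\nuc{\bm h}=\ip{\bm w}{\bm x}+\ip{\bm w}{\bm u-\bm x}+\ip{\bm w}{\bm h-\bm u}
\le\sum_{i\le r}\sigma_{\alpha,i}(\bm x)+r\mu+\sqrt r\,\eta .
\]
By \eqref{soft} and \eqref{shrink},
\begin{equation}
\label{one-step}
\ip{\bm\xi}{\bm x-\bm u}\ge\lambda\big(\nuc{\bm x}-\nuc{\bm h}-\sqrt{2K}\,\eta\big)
\ge\lambda\big(\Theta_{\alpha,r}(\bm x)-r\mu-2\sqrt K\,\eta\big),
\end{equation}
where we used $\sqrt r+\sqrt{2K}\le2\sqrt K$, which follows from $r\le K/8$.

\emph{Step 2: energy balance.} Adding an increment does not change the difference between the accumulator and the uncompressed sum. A thresholding changes it from $\bm x-\bm u+\bm\xi$ to $\bm x-\bm u$, which lowers its squared norm by $\nrm{\bm\xi}^2+2\ip{\bm\xi}{\bm x-\bm u}$. The difference is initially zero, so these quantities have a nonpositive sum. With \eqref{one-step} and $\nrm{\bm\xi}^2\ge K\lambda^2$, this gives
\begin{equation}
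\label{energy}
\sum_{j\le n}\sum_\alpha\lambda_{j,\alpha}\Big(\tfrac K2\lambda_{j,\alpha}+\Theta_{\alpha,r}(\bm x_{j,\alpha})\Big)
\le\mu\big(r\mu+2\sqrt K\,\eta\big).
\end{equation}

\emph{Step 3: the tail controls the next thresholds.} Let $\rho=\lfloor K/(4W)\rfloor$. For $1\le l\le W-1$ and $j+l\le n$, we have $r+l\rho\le K/2$. Hence \eqref{tail-add}, \eqref{shrink} and Lemma \ref{lem:nodes} give
\[
\Theta_{\alpha,r+l\rho}(\bm x_{j+l,\alpha})+\tfrac K2\lambda_{j+l,\alpha}
\le\Theta_{\alpha,r+(l-1)\rho}(\bm x_{j+l-1,\alpha})+\nu .
\]
Divide $\{1,\dots,n\}$ into $\lceil n/W\rceil$ intervals $I$ of length at most $W$. Summing the last inequality over $l$ shows that, for $j\in I$,
\[
\Theta_{\alpha,r}(\bm x_{j,\alpha})\ge\frac K2\sum_{i\in I,\ i>j}\lambda_{i,\alpha}-(W-1)\nu .
\]
This is also true, trivially, when $W=1$. Put $\mu_{I,\alpha}=\sum_{j\in I}\lambda_{j,\alpha}$. Then
\[
\sum_{j\in I}\lambda_{j,\alpha}\sum_{i\in I,\ i\ge j}\lambda_{i,\alpha}\ge\tfrac12\mu_{I,\alpha}^2 .
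\]
There are $G$ pairs $(I,\alpha)$. By the Cauchy--Schwarz inequality, the left side of \eqref{energy} is therefore at least
\[
\frac K4\sum_{I,\alpha}\mu_{I,\alpha}^2-(W-1)\nu\mu\ge\frac{K\mu^2}{4G}-(W-1)\nu\mu .
\]
If $\mu>0$, divide by $\mu$ and use $r\le K/(8G)$ to obtain the claim.
\end{proof}

By \eqref{soft}, the inner product of $\bm u_k-\bm z_k$ with a unit tensor of rank $r$ is at most $\sqrt r\mu$. The filter converts this weak accuracy into Euclidean accuracy.

\begin{lemma}[Accuracy of the filter]
\label{lem:filter}
In R-ST, let $k=nq$ with $n\ge1$, let $\mu=\sum_{j\le n}\sum_\alpha\lambda_{j,\alpha}$, and suppose that $\dist(\bm u_k,\Hr)\le\eta$. Then
\[
\nrm{\mathfrak D(\bm z_k)-\bm u_k}\le7\eta+12\sqrt{mr}\,\mu .
\]
\end{lemma}

The proof is in Appendix \ref{app}.

\begin{remark}
For matrices, $\mathfrak D$ can be replaced by $\mathfrak T_r$. Indeed, let $\bm x=\mathfrak T_r(\bm z_k)$, and let $\bm h\in\Hr$ be within $\eta$ of $\bm u_k$. Since $\nrm{\bm z_k-\bm x}\le\nrm{\bm z_k-\bm h}$, we have
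\[
\nrm{\bm x-\bm h}^2\le2\ip{\bm z_k-\bm h}{\bm x-\bm h}\le2(\eta+\sqrt{2r}\mu)\nrm{\bm x-\bm h},
\]
which implies the bound of Lemma \ref{lem:filter}. This argument needs an exact best approximation, which the hierarchical SVD does not provide for $d>2$.
\end{remark}

\section{Convergence and rank bounds}
\label{sec:convergence}

We now combine the consistency estimates with \eqref{sum-error}. Under (H3), the period is chosen so that
\begin{equation}
\label{period}
q\ge c_*\big(m^3(1+\Lambda T)^2+m^2N^\gamma\big),
\end{equation}
where $c_*$ is a sufficiently large constant depending only on $p$. The smallest admissible period is $O(N^\gamma)$ for fixed $d$ and $\Lambda T$. We write $A=T(B+C)$.

\begin{theorem}[Global error and ranks for prescribed tolerance]
\label{thm:tol}
Assume (H1)--(H3), and let $q$ satisfy \eqref{period} with $\gamma=2p/(2p+1)$. For every $\varepsilon>0$, T-ST satisfies
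\[
\nrm{\bm f(t_k)-\bm f_k}\le16m\,e^{8\sqrt m\Lambda t_k}\max(\varepsilon,A\dt^p),\qquad0\le k\le N .
\]
Suppose in addition that $\varepsilon\ge A\dt^p$, so that the right side equals $16m\varepsilon_k$. Define the best approximation ranks
\[
\bar r_k=\min\{r\ge1:\dist(\bm f(t_k),\Hr)\le\varepsilon_k\},\qquad\bar r=\max_k\bar r_k .
\]
Then $\rank\bm f_k\le\bar r_k$ for every $k$, and the accumulator has rank at most $2qR(\bar r)$ at all times, including before compression.
\end{theorem}
\begin{proof}
Since $\gamma\ge2/3$, condition \eqref{period} implies the hypotheses of Proposition \ref{prop:strong}. If $c_*$ is large enough, the constant $c$ of that proposition also satisfies
\[
\frac{c\,mN^p}{q^{p+1/2}}\le1,\qquad\frac{c\,m}{\sqrt q}\le1,\qquad
\frac{c\,m\Lambda T}{\sqrt q}\le\frac1{8\sqrt m}.
\]
Thus $\nrm{\bm z_k-\bm u_k}\le A\dt^p+V_{k-1}/(8\sqrt m)$. Together with \eqref{sum-error} and \eqref{hsvd-tol}, this gives
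\[
\nrm{\bm z_k-\bm f(t_k)}\le\big(\sqrt m\,\varepsilon+2A\dt^p\big)+\Lambda\dt\sum_{j<k}V_j+\frac{V_{k-1}}{8\sqrt m}.
\]
Put $\tau_k=8\sqrt m\,e^{8\sqrt m\Lambda t_k}\max(\varepsilon,A\dt^p)$. We prove $V_k\le2\sqrt m\,\tau_k$ by induction. Suppose it holds for all smaller indices, which is no assumption when $k=0$. Since $8\sqrt m\Lambda\dt\sum_{j<k}\tau_j\le\tau_k$, we obtain
\begin{equation}
\label{z-close}
\nrm{\bm z_k-\bm f(t_k)}\le\tfrac38\tau_k+\tfrac14\tau_k+\tfrac14\tau_k=\tfrac78\tau_k .
\end{equation}
The tolerance used to compute $\bm f_k$ is at most $\tau_k$, so $\nrm{\bm f_k-\bm z_k}\le\sqrt m\,\tau_k$. This completes the induction and proves the error bound.

If $\varepsilon\ge A\dt^p$, that tolerance equals $\tau_k$, and $\varepsilon_k\le\tau_k/8$. By \eqref{z-close}, some tensor of rank at most $\bar r_k$ lies within $\tau_k$ of $\bm z_k$. Now \eqref{hsvd-tol} gives $\rank\bm f_k\le\bar r_k$, and also $\rank\bm z_0\le\bar r_0$. By (H2), all increments have rank at most $R(\bar r)$. Hence $K_j\le qR(\bar r)$, and at most $q$ increments are added between two sweeps.
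\end{proof}

With $\varepsilon=M\dt^p$ for a constant $M\ge A$, we recover the convergence order of \cite[Theorem 1]{RDV}. The solution is now truncated at the scale $\dt^p$ rather than $\dt^{p+1}$, and all ranks are controlled. When the rank is prescribed, a smaller accumulator suffices.

\begin{theorem}[Global error and ranks for prescribed rank]
\label{thm:rank}
Assume (H1) and (H2). Let $r\ge1$ and $\delta_r=\max_k\dist(\bm f(t_k),\Hr)$. Suppose that one of the following holds:
\begin{enumerate}
\item[(i)] $q\ge4mN^{2/3}$, in which case we set $A=TC$;
\item[(ii)] (H3) holds, and $q$ satisfies \eqref{period} with $\gamma=2p/(3p+2)$.
\end{enumerate}
Then R-ST produces tensors $\bm f_k\in\Hr$ with
\[
\nrm{\bm f(t_k)-\bm f_k}\le c\,e^{c\sqrt m\Lambda t_k}\big(m\,\delta_r+\sqrt m\,A\dt^p\big),\qquad0\le k\le N,
\]
where $c$ depends only on $p$. The accumulator, its filtered copy and all tensors formed in the filter have rank at most $2qR(r)$.
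\end{theorem}
\begin{proof}
The rank bounds hold by construction; see Remark \ref{rem:ranks}. Put
\[
\eta_k=2\sqrt m\,\delta_r+TC\dt^p+\Lambda\dt\sum_{j<k}V_j ,
\]
and let $\bm h_j$ be a best approximation of $\bm f(t_j)$ in $\Hr$. By \eqref{sum-error} and \eqref{hsvd-rank}, we have $\nrm{\bm u_j-\bm h_j}\le\eta_k$ for all $j\le k$.

Fix $k$ and let $n=\lfloor k/q\rfloor$. We claim that
\begin{equation}
\label{y-close}
\nrm{\bm y_k-\bm u_k}\le31\eta_k+cA\dt^p+\frac{V_k}{4\sqrt m}.
\end{equation}
If $n=0$, the left side vanishes, so let $n\ge1$. We apply Proposition \ref{prop:weak} with $\eta=\eta_k$, after choosing $W$ so that
\begin{equation}
\label{G}
8G\sqrt m\le\sqrt q .
\end{equation}
This inequality implies the hypothesis $8Gr\le K$.

In case (i), take $W=1$. Then $G\le mN/q$, and \eqref{G} follows from $q^{3/2}\ge8m^{3/2}N$.

In case (ii), take $W=\lceil16m^{3/2}Nq^{-3/2}\rceil$. Then
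\[
G\le m+\frac{mN}{qW}\le m+\frac{\sqrt q}{16\sqrt m},
\]
and \eqref{G} follows from $q\ge256m^3$. If $W\ge2$, then $W\le32m^{3/2}Nq^{-3/2}$. By \eqref{period} we have $N^p\le(q/(c_*m^2))^{(3p+2)/2}$, so for large $c_*$
\begin{equation}
\label{W}
W\le W^p\le\frac{q}{4pm^2}.
\end{equation}
Lemma \ref{lem:block} then provides the required decomposition of the blocks, with $\nu=\nu_j$ independent of $j$.

In both cases Proposition \ref{prop:weak}, together with \eqref{G} and $qr\le K$, gives
\[
\sqrt{mr}\,\mu\le\frac{\sqrt{qr}}{K}\big(2\sqrt K\eta_k+(W-1)\nu\big)\le2\eta_k+\frac{(W-1)\nu}{\sqrt K}.
\]
The last term occurs only in case (ii) with $W\ge2$. There $W-1\le16m^{3/2}Nq^{-3/2}$, so
\[
\frac{(W-1)\nu}{\sqrt K}\le\frac{c\,m^{3/2}T}{q}\big(BW^p\dt^p+C\dt^p+\Lambda V_k\big)
\le cA\dt^p+\frac{V_k}{48\sqrt m},
\]
by \eqref{W} and \eqref{period} with $c_*$ large. Since $\bm y_k-\bm u_k=\mathfrak D(\bm z_{nq})-\bm u_{nq}$, Lemma \ref{lem:filter} now yields \eqref{y-close}.

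By \eqref{hsvd-rank} and \eqref{y-close},
\[
\nrm{\bm f_k-\bm f(t_k)}\le2\sqrt m\,\nrm{\bm y_k-\bm h_k}+\delta_r
\le65\sqrt m\,\eta_k+c\sqrt m\,A\dt^p+\tfrac12V_k .
\]
The right side is nondecreasing in $k$, so it also bounds $V_k$. Absorbing $V_k/2$ and inserting the definition of $\eta_k$, we get
\[
V_k\le c\big(m\delta_r+\sqrt m\,A\dt^p\big)+130\sqrt m\,\Lambda\dt\sum_{j<k}V_j .
\]
The discrete Gronwall inequality finishes the proof.
\end{proof}

The sizes $n_i$ and the singular values of the solution do not appear in the constants. As in \cite{RDV,DSZ}, the Lipschitz constant does, so the bounds deteriorate for stiff problems.

In the following examples, $\bm N$ is smooth, is Lipschitz in $\bm f$ with constant $L$, and maps $\Hr$ into $\overline{\mathcal H}_{\varrho r}$ for every $r\ge1$ and some integer $\varrho\ge1$.

\subsection{Euler scheme}

For $\bm\Phi_k=\bm N(t_k,\bm f_k)$, the assumptions hold with $p=1$, $\Lambda=L$, $C=B/2$ and $R(r)=\varrho r$. The rank overhead is $O(N^{2/3})$ for T-ST and $O(N^{2/5})$ for R-ST.

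\subsection{Explicit midpoint scheme}

For $\bm\Phi_k=\bm N\big(t_k+\frac{\dt}2,\bm f_k+\frac{\dt}2\bm N(t_k,\bm f_k)\big)$, Taylor expansion gives (H1) with
\[
p=2,\qquad\Lambda=L+\tfrac12\dt L^2,\qquad C=\tfrac1{24}B+\tfrac18L\max_t\nrm{\bm f''(t)} .
\]
We may take $R(r)=\varrho(1+\varrho)r$. The overheads are $O(N^{4/5})$ and $O(N^{1/2})$.

\subsection{Adams--Bashforth schemes}

The $p$-step scheme has $\bm\Phi_k=\sum_{j<p}b_j\bm N(t_{k-j},\bm f_{k-j})$ and order $p$ \cite[Chapter III]{HNW}. For $k\ge p-1$, it satisfies the assumptions with $\Lambda=L\sum_j|b_j|$ and $R(r)=p\varrho r$. The first $p-1$ increments can be taken from an explicit Runge--Kutta method of order $p$, after enlarging $\Lambda$, $C$ and $R$ accordingly. Both theorems therefore apply at every order.

\section{Optimality of the exponents}
\label{sec:lower}

We now take $d=2$ and show that no entry of Table \ref{tab} can be lowered within the following class.

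A \emph{singular value scheme} keeps finitely many matrices between time steps, one of which is the approximation $\bm f_k$. They are all zero initially if $\bm f(0)=0$. In step $k$ it receives the increment $\bm\phi_k$ and performs finitely many operations of two kinds:
\begin{enumerate}
\item it forms a linear combination of available matrices;
\item it computes a compact SVD $\sum_i\sigma_i\bm u_i\bm v_i^{\rm T}$ of an available matrix, and forms $\sum_i\tilde\sigma_i\bm u_i\bm v_i^{\rm T}$ for real numbers $\tilde\sigma_i$.
\end{enumerate}
All choices are deterministic functions of $k$, of fixed parameters such as $N$, $p$ and $r$, and of all singular values computed so far. A guarantee for the scheme must hold for every choice of the SVDs. Its \emph{working rank} is the largest value, over all steps, of the sum of the ranks of the matrices kept.

This class contains \eqref{classical} with rank selection from singular values, the method of \cite{DSZ}, T-ST and R-ST. It allows any number of buffers. It does not contain randomized methods or methods that revisit earlier time steps, and we make no claim about those.

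Fix $r$ and $N$, and let $T=1$ and $n_1=n_2\ge rN$. A \emph{test problem} is an equation $\bm f'=\bm v(t)$, $\bm f(0)=0$, with smooth $\bm v$, whose exact increments $\bm\phi_k=(\bm f(t_{k+1})-\bm f(t_k))/\dt$ have rank at most $r$. The scheme is given these increments. Thus (H1) holds with $\Lambda=C=0$, and (H2) holds with $R(s)=\max(s,r)$. We call a test problem \emph{regular} if (H3) holds with $B=1$.

\begin{theorem}[Lower bounds on the working rank]
\label{thm:lower}
Let $Q\ge1$ and $K\ge r$. There is a constant $c>0$, depending only on $p$ and $Q$, such that the following holds for every singular value scheme.
\begin{enumerate}
\item[(a)] Suppose that $\nrm{\bm f(1)-\bm f_N}\le Q\dt^p$ on all regular test problems, and that the working rank is at most $K$ on those among them with $\max_t\nrm{\bm f(t)}\le\dt^p$. Then $K\ge c\,rN^{2p/(2p+1)}$. If the hypothesis holds without the word ``regular'', then $K\ge c\,rN$.
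\item[(b)] Suppose that, on all regular test problems, $\nrm{\bm f(1)-\bm f_N}\le Q(\dt^p+\delta_r)$ and the working rank is at most $K$. Then $K\ge c\,rN^{2p/(3p+2)}$. If the hypothesis holds without the word ``regular'', then $K\ge c\,rN^{2/3}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Put $q=\lceil K/r\rceil\le2K/r$. It suffices to bound $q$ from below.

Fix a smooth nondecreasing function $\chi$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$, and let $c_\chi=\max|\chi^{(p+1)}|$. A \emph{move} starts at a grid time $t_k$ and lasts $\ell$ steps. It adds $\pm\kappa\,\chi((t-t_k)/(\ell\dt))$ to $r$ diagonal entries of $\bm f$, with a sign chosen for each entry. Our solutions consist of consecutive moves and are constant afterwards. They define test problems, which are regular if
\begin{equation}
\label{regular}
c_\chi\,\kappa\sqrt r\le(\ell\dt)^{p+1}.
\end{equation}
We always choose SVDs made of signed coordinate vectors, so that all matrices in the computation are diagonal. Call a diagonal position \emph{absent} if it is zero in every matrix kept. An absent position stays absent until an increment touches it. If the working rank is at most $K$, all but at most $qr$ positions are absent after each step.

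\emph{Part (a).} Let $E=\lceil Q^2\rceil+1$ and $\ell=\lfloor N/(4qE)\rfloor$. If $\ell=0$, then $q>N/(4E)$ and both conclusions hold. Let $\ell\ge1$, and put $\kappa=\dt^p/\sqrt{2qr}$.

The first problem has $E$ cycles. Each cycle raises $2qr$ previously unused entries to $\kappa$ in $2q$ moves, and lowers them to zero in $2q$ further moves. Hence $\nrm{\bm f(t)}\le\dt^p$. Suppose this problem belongs to the class in the hypothesis. Then the working rank is at most $K$, and in each cycle at least $qr$ of its positions are absent after the raising phase.

The second problem raises these absent entries again instead of lowering them. Its derivatives have the same norms, so it belongs to the same class. By induction on the operations, the scheme has a run on it that differs from the first run only by the sign of each such entry after the corresponding raising phase. Indeed, these sign changes commute with both kinds of operation and preserve all singular values, so the scheme makes the same choices. In particular $\rank\bm f_N\le qr$. But $\bm f(1)$ now has at least $Eqr$ singular values equal to $2\kappa$, and so
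\[
\nrm{\bm f(1)-\bm f_N}\ge2\kappa\sqrt{(E-1)qr}=\sqrt{2(E-1)}\,\dt^p>Q\dt^p .
\]
This is a contradiction. If the hypothesis covers all test problems, we conclude that $\ell=0$. If it covers the regular ones, \eqref{regular} must fail. Since $\ell\dt\ge1/(8qE)$, this means
\[
c_\chi N^{-p}(2q)^{-1/2}>(8qE)^{-p-1},
\]
and hence $q^{p+1/2}\ge cN^p$.

\emph{Part (b).} Let $E=\lceil2Q\sqrt q\rceil\le3Q\sqrt q$ and $\ell=\lfloor N/(3qE)\rfloor$. If $\ell=0$, then $N<9Qq^{3/2}$ and both conclusions hold. Let $\ell\ge1$. Choose $\kappa$ with equality in \eqref{regular} if the hypothesis covers only regular problems, and let $\kappa>0$ be arbitrary otherwise.

The first problem again has $E$ cycles. Each cycle raises $(q+1)r$ previously unused entries to $\kappa$ in $q+1$ moves. At least $r$ of these positions are then absent. Mark $r$ absent ones, and lower the other $qr$ entries to zero in $q$ moves. The construction is legitimate because the scheme is deterministic and sees only past increments. The bound on the working rank applies at each stage, since the solution built so far can be continued as a constant.

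The second problem is obtained by relocating, for $i=1,\dots,r$, the $i$-th marked position of every cycle to the $i$-th marked position of the first cycle. In the first run, a marked position is absent and untouched both before its own cycle and after the raising phase of that cycle. So during any step, at most one of the positions merged into a common location is nonzero anywhere in the computation. The relocation therefore turns the first run into a run on the second problem, with the same singular values and the same choices.

In this run $\bm f_N$ vanishes at the $r$ common locations, whereas $\bm f(1)$ equals $E\kappa$ there. Outside these locations, $\bm f(t)$ has at most $qr$ nonzero entries, each of size at most $\kappa$. Thus $\delta_r\le\kappa\sqrt{qr}$, and the hypothesis gives
\[
2Q\kappa\sqrt{qr}\le E\kappa\sqrt r\le Q\big(\dt^p+\kappa\sqrt{qr}\big),
\qquad\text{so}\qquad\kappa\sqrt{qr}\le N^{-p}.
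\]
This is impossible for arbitrary $\kappa$, so $\ell=0$ if the hypothesis covers all test problems. In the regular case we use $\ell\dt\ge1/(6qE)\ge1/(18Qq^{3/2})$ to obtain
\[
\sqrt q\,(18Qq^{3/2})^{-p-1}\le c_\chi N^{-p},
\]
and hence $q^{(3p+2)/2}\ge cN^p$.
\end{proof}

On test problems, T-ST and R-ST have working rank $O(qr)$, so the bounds of section \ref{sec:convergence} match Theorem \ref{thm:lower} in both $N$ and $r$. The last statement of part (a) agrees with the factor $1/\dt$ found in \cite{DSZ}. Within this class, that factor cannot be improved for a prescribed tolerance under (H1) and (H2) alone.

\appendix
\section{Proof of Lemma \ref{lem:filter}}
\label{app}

Write $\bm z=\bm z_k$ and $\bm u=\bm u_k$, and choose $\bm h\in\Hr$ with $\nrm{\bm u-\bm h}\le\eta$. Note that $\mu=\sum_\alpha\mu_\alpha$. Since $\bm u-\bm z$ is the sum of the discarded parts, \eqref{soft} and \eqref{shrink} give
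\begin{equation}
\label{noise}
\ip{\bm z-\bm h}{\bm v}\le\eta\nrm{\bm v}+\sum_\alpha\mu_\alpha\nuc{\bm v}\quad\text{for all }\bm v,
\qquad F:=\nrm{\bm z-\bm h}\le\eta+\sqrt{2K}\,\mu .
\end{equation}
For the iterates $\bm X_i$ of the filter, define
\[
\bm e_i=\bm X_i-i\bm h,\qquad g_{i,\alpha}=\nuc{\bm X_i}-\nuc{i\bm h},\qquad
\Gamma_i=\sum_\alpha\mu_\alpha g_{i,\alpha}.
\]
Mirsky's inequality \cite{Mir} gives $\nuc{i\bm h+\bm e_i}\ge\sum_l|\sigma_{\alpha,l}(i\bm h)-\sigma_{\alpha,l}(\bm e_i)|$. As $\bm h\in\Hr$, it follows that $g_{i,\alpha}\ge\sum_{l>r}\sigma_{\alpha,l}(\bm e_i)-\sum_{l\le r}\sigma_{\alpha,l}(\bm e_i)$. Hence
\begin{equation}
\label{g}
g_{i,\alpha}\ge-\sqrt r\,\nrm{\bm e_i},\qquad
\nuc{\bm e_i}\le g_{i,\alpha}+2\sqrt r\,\nrm{\bm e_i}.
\end{equation}

Consider the thresholding at $\alpha$ in the $i$-th sweep of the filter, with input $\bm a$, output $\bm x$ and discarded part $\bm\xi$. Its threshold has the form $\mu_\alpha+\tau$ with $0\le\tau\le\sigma_{\alpha,K+1}(\bm a)$, so $\nrm{\bm\xi}^2\ge K\tau^2$. Lemma \ref{lem:nodes} gives $\nuc{\bm x}\ge\nuc{\bm X_i}$. By \eqref{soft} and \eqref{g},
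\begin{align*}
\nrm{\bm a-i\bm h}^2-\nrm{\bm x-i\bm h}^2
&=\nrm{\bm\xi}^2+2\ip{\bm\xi}{\bm x-i\bm h}
\ge K\tau^2+2(\mu_\alpha+\tau)g_{i,\alpha}\\
&\ge2\mu_\alpha g_{i,\alpha}+K\tau^2-2\tau\sqrt r\,\nrm{\bm e_i}
\ge2\mu_\alpha g_{i,\alpha}-\frac rK\nrm{\bm e_i}^2 .
\end{align*}
Summing over the nodes, we obtain
\[
\nrm{\bm e_i}^2+2\Gamma_i\le\nrm{\bm e_{i-1}+\bm z-\bm h}^2+\frac{mr}K\nrm{\bm e_i}^2 .
\]
Expand the first square on the right, and bound the cross term by \eqref{noise} and \eqref{g}. With $\omega=\eta+2\sqrt r\mu$, this gives
\[
\nrm{\bm e_i}^2+2\Gamma_i\le\nrm{\bm e_{i-1}}^2+2\Gamma_{i-1}+2\omega\nrm{\bm e_{i-1}}+F^2+\frac{mr}K\nrm{\bm e_i}^2 .
\]

Let $\bar e=\max_{1\le i\le J}\nrm{\bm e_i}$, and sum up to an index $i$ at which the maximum is attained. We have $\bm e_0=0$, $\Gamma_0=0$, $\Gamma_i\ge-\sqrt r\mu\,\bar e\ge-\omega\bar e$ and $Jmr/K\le1/2$. Therefore
\[
\bar e^2\le2J\omega\bar e+JF^2+\tfrac12\bar e^2,\qquad\text{and so}\qquad
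\bar e\le4J\omega+\sqrt{2J}\,F .
\]
Finally, $J\ge1$ and $J\ge K/(4mr)$. With \eqref{noise} we conclude that
\[
\nrm{\mathfrak D(\bm z)-\bm h}\le\frac{\bar e}J
\le4\eta+8\sqrt r\mu+\sqrt2\,\eta+4\sqrt{mr}\,\mu\le6\eta+12\sqrt{mr}\,\mu .
\]
Adding $\nrm{\bm h-\bm u}\le\eta$ proves the lemma. \qed

\end{document}
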